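# Linear-size formulations for clique partitioning problems on graphs of polynomial average degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how few constraints can express the Clique Partitioning Problem when each constraint, like a transitivity constraint, is a clause on at most three 0-1 variables. Auxiliary variables are allowed. For $n$ vertices and $m$ edges of nonzero weight, reductions based on edge signs leave $\Theta(n^3)$ constraints in the worst case, and binary label encodings use $\Theta(m\log n)$. We prove that, for every graph and every $0<\varepsilon\le 1$, there is an exact formulation with $O(m/\varepsilon+n^{1+\varepsilon}\log^4 n)$ constraints. This is $O(m)$, and hence optimal, whenever $m\ge n^{1+\alpha}$ for a fixed $\alpha>0$. The same bound holds for acyclicity. The constraints depend only on which weights are nonzero, but one step of their construction takes exponential time. We also give polynomial-time constructions: a deterministic one of size $O(n^2)$, and randomized ones for random graphs, for signed instances, and for Hamiltonian cycles. The results concern asymptotic size, and we make no claim about LP bounds or solver times.

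**Keywords** Clique partitioning problem · Integer linear programming · MaxSAT · Transitivity constraints

## 1 Introduction

In the Clique Partitioning Problem (CPP), we split the vertices of an edge-weighted graph into any number of clusters so as to maximize the weight inside the clusters. The objective is easy to write down. What makes formulations large is transitivity, and the same difficulty arises in several areas.

**Clustering and coalition formation** [2, 12]: The relation "belongs to the same group" must be an equivalence relation.

**Equality logic** [3]: The truth values of the equations in a formula must be consistent with each other.

**Acyclicity and tours** [11, 24]: The selected arcs of a digraph must agree with some ordering of the vertices.

The formulation of Grötschel and Wakabayashi [9] has $\Theta(n^3)$ transitivity constraints. A sequence of papers [4, 14, 15, 12, 21] deletes some of them according to the weights. In particular, Koshimura et al. [12] save up to half of the remaining constraints in a model with independent signs, and they propose reducing transitivity in MaxSAT encodings and in other problems as future work. With auxiliary variables, the smallest general encodings that we know of compare binary vertex labels along every edge [2, 11]. They spend $\Theta(\log n)$ clauses per edge.

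In this paper, we show that a constant number of clauses per edge is enough on every graph of average degree at least $n^{\alpha}$, for any fixed $\alpha>0$. No further structure is assumed. Each clause is also a linear inequality with at most three coefficients $\pm1$, so the result covers both Integer Linear Programming (ILP) and MaxSAT. Table 1 lists the bounds, where $m_+$ and $m_-$ count the positive and negative edges and $m=m_++m_-$.

**Table 1** Number of constraints

| Formulation | Size | Construction time |
|---|---|---|
| P(G) [9] | $\Theta(n^3)$ | polynomial |
| CP\*(G), ACP\*(G) [12] | $O(nm_+)$ | polynomial |
| Binary labels [2] | $\Theta(m\log n)$ | polynomial |
| DP(G), Theorem 1 | $O(n^2)$ | polynomial |
| **SP(G), Theorem 3** | $O(m/\varepsilon+n^{1+\varepsilon}\log^4n)$ | randomized $2^nn^{O(1)}$ |
| Random graph of density $p$, Theorem 4 | $O(pn^2)+n^{1+o(1)}$ | randomized polynomial |
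| SP\*(G), Theorem 5 | $O(m_-+m_+\log(n^2/m_+))+n^{1+o(1)}$ | randomized polynomial |

The randomized constructions are correct with high probability. Like CP\*(G), the formulation SP\*(G) preserves the optimum, whereas the other new formulations describe the whole feasible set. The constants in Theorems 2–5 are far too large for practical use, and we report no experiments.

## 2 Model

An instance is $G=(V,E,w)$, where $V=\{1,\dots,n\}$, $n\ge2$, and $E$ consists of all pairs. Let $F\subseteq E$ be the set of the $m$ edges with $w_e\neq0$. A partition of $V$ defines a vector $(x_e)_{e\in F}$, where $x_e=1$ if $e$ lies inside a cluster and $x_e=0$ otherwise. The objective is $\sum_{e\in F}w_ex_e$. Logarithms have base 2.

A *formulation* is a set of clauses, each on at most three 0-1 variables. Its *size* is the number of clauses. It is *exact* if the projection of its feasible set onto $(x_e)_{e\in F}$ is the set of vectors defined by partitions.

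Every exact formulation has size at least $(m-n+1)/3$. Indeed, at least $m-n+1$ edges of $(V,F)$ lie on cycles. For such an edge $e$, the all-ones vector is feasible but becomes infeasible when $x_e$ alone is set to 0. So $x_e$ occurs in some clause.

A *labeling* gives each vertex $v$ an integer $\ell(v)$ of $\lceil\log n\rceil$ bits. A *comparison formulation* for $(V,F)$ has variables for these bits, and variables $y_{u,v},y_{v,u}$ for each $\{u,v\}\in F$. It is *sound* if, in every feasible solution, $y_{u,v}=1$ exactly when $\ell(u)<\ell(v)$. It is *complete* if every labeling extends to a feasible solution. A sound and complete comparison formulation becomes an exact CPP formulation when we add the $3m$ clauses for

$$x_{\{u,v\}}\leftrightarrow(\neg y_{u,v}\wedge\neg y_{v,u}).\tag{1}$$

A circuit of fan-in two can be expressed by $O(1)$ clauses per gate [23], so we often count gates. The following circuits are standard.

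**Lemma 1** *Given $k$ words of $b$ bits, $O(k(b+\log 2k)\log^2 2k)$ gates suffice to*

*(i) count, for each word, the words smaller than it and the words not larger than it;*

*(ii) answer $k$ queries, each asking for the word with a given index.*

**Proof** Tag every record with its place and use Batcher's sorting network [1]. For (i), sort the words, and scan in both directions to find the first and last place of each run of equal words. For (ii), sort words and queries together by index, with each word before its queries, and copy it to them in one scan. In both cases, sort by the tags to restore the original order. □

## 3 Existing concise formulations

The formulation P(G) [9] imposes

$$x_{i,j}+x_{j,k}-x_{i,k}\le1$$

for all distinct $i,j,k$, with $x_{i,j}=x_{j,i}$. Miyauchi and Sukegawa [14], following Dinh and Thai [4], keep this constraint only if $w_{i,j}\ge0$ or $w_{j,k}\ge0$. Miyauchi et al. [15] make the tests strict and add post-processing. Koshimura et al. [12] show that one of the two tests suffices for each pair $\{i,k\}$. Sukegawa [21] shows that the test $w_{i,j}+w_{j,k}\ge0$ suffices. For independent uniform $\pm1$ weights, each of these rules keeps $\Theta(n^3)$ constraints in expectation.

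Chordal completion [3] and vertex elimination [19] give small encodings for graphs of small treewidth, but are cubic in the worst case. The binary encoding of Berg and Järvisalo [2] has size $\Theta(m\log n)$ when the number of clusters is unrestricted. Likewise, the asymptotically smallest acyclicity encoding considered by Janota et al. [11] has size $\Theta(n^2\log n)$ on the complete digraph.

The restriction to short clauses matters. With general integer labels and coefficients of order $n$, the usual big-M method gives $O(m)$ inequalities, but it gives no CNF encoding of that size. Krapivin et al. [13] show that long clauses can also reduce the clause count for many functions.

## 4 New concise formulations

### 4.1 Overview of the main idea and contributions

A comparison of two binary numbers ends at the first bit where they differ. We show that every graph splits into pieces such that, once labels are replaced by ranks within each piece, an average edge needs only $O(1/\varepsilon)$ bits. This holds for every labeling.

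However, the edges that need many bits change with the labeling, and a formulation must be fixed in advance. Our main tool, Theorem 2, lets it pay for the average instead of the maximum. Each edge receives a narrow *wire*, and an edge with a long word to transmit borrows the wires of other edges.

**Example 1** Let wires $f_1,f_2,f_3,f_4$ form a path $T$, and attach one shared word $\gamma_T$ to both ends of the path. Suppose that the two ends of $f_2$ must agree on a word $(\beta',\beta)$ of twice the wire width. Wire $f_2$ carries $\beta'$. One end relays $\beta$ through $f_3,f_4$ to $\gamma_T$, and the other relays it through $f_1$ to $\gamma_T$. The width has doubled at the price of one extra word per path.

We repeat this doubling with longer and longer paths, so that the extra words have linear total length. The difficulties are to make the relays sound without reserving a long word for each edge, and to keep different requests apart for all labelings at once.

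Several ingredients have earlier sources:

- Equality is known to have constant amortized randomized communication complexity [7].
- Reading an item through other items is the idea of batch codes [10], and detours along cycles appear in [18].
- Lemma 4 is a weighted relative of the analysis of cuckoo hashing [17]. Hashing into slots inside an encoding is also used in [13].
- Lemma 5 uses the midpoint idea of Gilbert and Moore [8].
- The pieces in Lemma 6 are the density-maximizing subgraphs of extremal graph theory [6, 22].
- The recursion in Theorem 1 resembles sparsification [5].

### 4.2 DP(G)

Dense instances admit a short deterministic construction, which we call DP(G).

**Theorem 1** *A circuit of $O(n^2)$ gates, constructible in polynomial time, compares all pairs of labels. Hence every CPP instance has an exact formulation of size $O(n^2)$ that is constructible in polynomial time.*

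**Proof** Let $k$ be a power of two. Consider the task of comparing every entry of one list of $k$ numbers with every entry of another, where the numbers have $\log 4k$ bits.

Replace each number by the count of smaller numbers in the two lists. This preserves all comparisons, shortens the numbers to $\log2k$ bits, and costs $O(k\log^32k)$ gates by Lemma 1. Now halve both lists and solve the four subproblems. The cost satisfies $C(k)=4C(k/2)+O(k\log^32k)$, so $C(k)=O(k^2)$. Apply this to two padded copies of the list of labels, and add (1). □

### 4.3 Networks of shared wires

Fix positive integers $t,r,N$, and put

$$L_i=4^i,\qquad B_i=L_1\cdots L_i=2^{i(i+1)},\qquad B_0=1,\qquad B=B_r.$$

An *address* is a tuple of *digits* $a=(a_1,\dots,a_r)$ with $1\le a_i\le L_i$. There are $B$ addresses.

A *network* has $N$ wires of each address. Each wire has a left and a right *end*, and each end has a *position* in $\{1,\dots,N\}$. For each address and side, the $N$ ends have distinct positions. The wiring is otherwise arbitrary. Each end $h$ has a string $\sigma(h)$ of $t2^r$ bits, whose prefix of length $t2^i$ is denoted by $\sigma_i(h)$. Strings are compared lexicographically.

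**Cells.** For $0\le i\le r$, an *$i$-cell* consists of all ends with a given side, position, and digits $a_{i+1},\dots,a_r$. It contains $B_i$ ends.

**Trails.** For $1\le i\le r$, an *$i$-trail* is a sequence of wires $f_1,\dots,f_{L_i}$ whose addresses differ only in digit $i$, with $a_i=k$ for $f_k$, and which are joined as follows. Call the right end of $f_k$ its *head* if $k$ is odd, and the left end its head if $k$ is even. The other end is its *tail*. The head of $f_k$ and the tail of $f_{k+1}$ lie on the same side, and we require them to have the same position. Each wire lies on exactly one $i$-trail.

**Variables.** An *$i$-word* consists of a two-bit *tag* in $\{\mathsf{msg},\mathsf{half},\mathsf{fwd},\mathsf{bwd}\}$ and a *payload* of $t2^i+2$ bits. Its *text* is the first $t2^i$ bits of the payload. For $i\ge1$, each half of an $i$-word has the length of the payload of an $(i-1)$-word. Each $i$-trail $T$ has a variable word $\gamma_T$ of this length.

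Each $i$-cell has a single *register* of $O(t2^i)$ bits. The register is either empty, or it names one end of the cell by its digits $a_1,\dots,a_i$ and holds an $i$-word and a mark bit. If it names $h$, we write $\lambda_i(h)$ for the word, and we call $h$ *$i$-marked* if the mark bit is 1. For all other ends of the cell, $\lambda_i$ is *blank*.

**Constraints.**

- **(N1)** The two ends of each wire have the same value of $\lambda_0$.
- **(N2)** For $i\ge1$, $\lambda_{i-1}(h)$ has tag $\mathsf{half}$ if and only if $\lambda_i(h)$ is not blank. In that case its payload is the first half of $\lambda_i(h)$.
- **(N3)** Let $h$ be the head of $f_k$ in an $i$-trail $T$. Suppose that $\lambda_i(h)$ has second half $\beta$, or that $\lambda_{i-1}(h)=(\mathsf{fwd},\beta)$. If $k<L_i$, then $\lambda_{i-1}$ equals $(\mathsf{fwd},\beta)$ at the tail of $f_{k+1}$. If $k=L_i$, then $\gamma_T=\beta$. The mirror rule also holds, with heads and tails exchanged, $\mathsf{bwd}$ for $\mathsf{fwd}$, $f_{k-1}$ for $f_{k+1}$, and terminal case $k=1$.
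- **(N4)** If $h$ is a left end and $\lambda_i(h)$ has tag $\mathsf{msg}$, then its text is $\sigma_i(h)$.
- **(N5)** If a right end $h$ is $i$-marked, then either $i<r$ and $h$ is $(i+1)$-marked, or $\lambda_i(h)$ has tag $\mathsf{msg}$ and its text is smaller than $\sigma_i(h)$.

A wire is *certified* if its right end is 0-marked.

**Lemma 2** *Suppose that each $i$-cell is supplied with $\sigma_i(h)$ for the end $h$ named by its register. Then (N1)–(N5) can be expressed by $O(tNB)$ clauses. In every solution, the left string of a certified wire is smaller than its right string.*

**Proof** Constraint (N1) costs $O(t)$ gates per wire, and (N4) and (N5) cost $O(t2^i)$ per $i$-cell.

The ends in an $(i-1)$-cell share their side and the digit $a_i$. So, with respect to $i$-trails, they are all heads or all tails. Except in the terminal cases, the ends to which (N3) passes their words form one other $(i-1)$-cell. It lies in the same $i$-cell, and corresponding ends have the same digits $a_1,\dots,a_{i-1}$. Therefore (N2) and (N3), for all ends of the cell together, reduce to a constant number of equality tests on fields of three registers. This costs $O(t2^i)$ gates. The terminal cases cost another $O(t2^i)$ per $i$-trail.

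There are $2NB/B_i$ $i$-cells and $NB/L_i$ $i$-trails. The size bound follows because $\sum_i2^i/B_{i-1}$ and $\sum_i2^i/L_i$ converge.

Next we show by induction on $i$ that the two ends of every wire have the same value of $\lambda_i$. The base case is (N1). Let $i\ge1$, and suppose that $\lambda_i$ is not blank at one end of the wire $f_k$ of an $i$-trail $T$. By (N2) and the induction hypothesis, it is not blank at the other end either, and the two first halves agree.

Let $\beta$ be the second half at the head. Applying (N3) and the induction hypothesis alternately along $f_{k+1},\dots,f_{L_i}$ gives $\gamma_T=\beta$. By the mirror rule, the second half at the tail also equals $\gamma_T$. This completes the induction.

Finally, consider a certified wire. By (N5), for some $i$ its right end holds a $\mathsf{msg}$ word whose text is smaller than the right prefix $\sigma_i$. Its left end holds the same word. By (N4), that text is the left prefix $\sigma_i$. □

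A *request* is a pair $(f,j)$ of a wire and a *level* $0\le j\le r$. Put $X_j=\{f\}$, and for $i=j,\dots,1$ let $X_{i-1}$ be the union of the $i$-trails through the wires of $X_i$. Downward induction on $i$ gives two facts.

- **(T1)** $X_i$ contains exactly one wire of each address that agrees with the address of $f$ outside digits $i+1,\dots,j$, and no other wire.
- **(T2)** Fix $i$, $j$, the address of $f$, and an address as in (T1). The map that sends $f$ to the wire of $X_i$ with that address is injective, since each step along a trail is a bijection between the wires of two addresses.

The *territory* of the request consists of the $i$-cells that contain an end of a wire in $X_i$, for $0\le i\le j$. Two requests *conflict* if their territories share a cell.

**Lemma 3**

*(i) Suppose that no two requests in a set conflict, and that for each request $(f,j)$ the left prefix $\sigma_j$ of $f$ is smaller than the right one. Then some solution of (N1)–(N5) certifies all the requested wires.*

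*(ii) Fix a request $(f',j')$ with address $a'$, an address $a$, and a level $j$. Put $J=\max(j,j')$. At most $4B_J$ wires $f$ of address $a$ give a request $(f,j)$ that conflicts with $(f',j')$. There are none unless $a$ and $a'$ agree in all digits above $J$.*

**Proof** (i) For each request $(f,j)$, write on both ends of $f$ a $j$-word with tag $\mathsf{msg}$ whose text is the left prefix $\sigma_j$. Then proceed downward for $i=j,\dots,1$. If a wire of $X_i$ holds the $i$-word with halves $\beta',\beta$, write the following $(i-1)$-words on both ends of the wires of its $i$-trail $T$:

- $(\mathsf{half},\beta')$ on the wire itself;
- $(\mathsf{fwd},\beta)$ on all later wires;
- $(\mathsf{bwd},\beta)$ on all earlier wires.

Set $\gamma_T=\beta$. Mark the right end of $f$ at levels $0,\dots,j$ and set no other marks. Leave unused registers empty.

By (T1), distinct wires of $X_i$ differ in a digit above $i$. So one request never uses a register or a trail twice. Different requests use different registers. They also use different words $\gamma_T$, since using an $i$-trail occupies the $(i-1)$-cells of all its wires. The assignment is thus well defined, and it satisfies (N1)–(N5) by construction.

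(ii) A shared cell has level at most $\min(j,j')$, and its digits above $J$ agree with both $a$ and $a'$. This proves the last claim.

The territory of $(f',j')$ has $\sum_{i\le j'}2B_{j'}/B_i\le4B_J$ cells. Suppose that one of them, an $i$-cell, lies in the territory of $(f,j)$. The wire of $X_i$ that meets it has the digits of $a$ up to $i$ and the digits of the cell above $i$. The position of the cell then determines this wire, and (T2) determines $f$. □

### 4.4 Avoiding conflicts

Consider 16 networks with the same parameters and $N\ge B^2$. For each address there are $N$ *items*. In each network they are placed on the wires of that address by a uniformly random bijection, independently over addresses and networks.

A *demand* is a set $Q$ of items together with a level $j(e)$ for each $e\in Q$. It defines a set of requests in each network. Put $\delta=3^{-17}$. The demand is *light* if, for every address $a$,

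$$\sum_{e\in Q\text{ of address }a}B_{j(e)}^{8}\le\delta N.\tag{2}$$

**Lemma 4** *With probability at least $1-4(r+1)B/N^2$, the following holds simultaneously for all light demands. The items can be distributed among the 16 networks so that no two items assigned to the same network conflict there.*

**Proof** Call a nonempty demand *jammed* in a network if each of its items conflicts there with another of its items. It suffices to show that no light demand is jammed in all 16 networks. For then any light demand has an item that is free of conflicts in some network. We assign it to that network, delete it, and repeat with the remaining demand, which is still light.

Fix a light demand $Q$ with $q\ge1$ items. The *type* of an item is the pair $\tau=(a,j)$ of its address and level. Let $N\rho_\tau$ be the number of items of type $\tau$, so that $\rho_\tau\le\delta B_j^{-8}$. Write $\rho_e$ for the value at the type of $e$, and put $R=\prod_{e\in Q}\rho_e$. For two types, let $J$ be the larger of their levels, and write $\tau\sim\tau'$ if their addresses agree above digit $J$. Define

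$$\eta_\tau=\sum_{\tau'\sim\tau}8B_J\,\rho_{\tau'},$$

and write $\eta_e$ for its value at the type of $e$.

*One network.* Suppose that $Q$ is jammed. Two-color a spanning forest of its conflict graph. Every item conflicts with an item of the other color. One color class $Q_1$ satisfies $\prod_{e\in Q_1}\rho_e\le R^{1/2}$.

Fix one of the at most $2^q$ subsets $Q_1$ that satisfy this inequality. Reveal the wires of $Q\setminus Q_1$, and then those of $Q_1$ one by one. Each item is uniform over at least $N/2$ unoccupied wires. By Lemma 3(ii), the conditional probability that $e\in Q_1$ conflicts with an item of $Q\setminus Q_1$ is at most $\eta_e$. Since $z\le\exp(2\sqrt z)$ for $z\ge0$, all items of $Q_1$ do so with probability at most

$$\prod_{e\in Q_1}\eta_e\le R^{1/4}\prod_{e\in Q_1}\frac{\eta_e}{\sqrt{\rho_e}}\le R^{1/4}\exp(2W),\qquad W=\sum_{e\in Q}\eta_e^{1/2}\rho_e^{-1/4}.$$

To bound $W$, note that

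$$\rho_\tau^{3/4}\rho_{\tau'}^{1/2}\le(\rho_\tau+\rho_{\tau'})\min(\rho_\tau,\rho_{\tau'})^{1/4}\le(\rho_\tau+\rho_{\tau'})\,\delta^{1/4}B_J^{-2}.$$

For given $\tau$ and $J$, at most $(J+1)B_J$ types $\tau'\sim\tau$ have $J$ as the larger level. Using the subadditivity of the square root and the symmetry of $\sim$, we obtain

$$W\le N\sum_\tau\sum_{\tau'\sim\tau}(8B_J)^{1/2}\rho_\tau^{3/4}\rho_{\tau'}^{1/2}\le2\sqrt8\,\delta^{1/4}q\sum_{J\ge0}(J+1)B_J^{-1/2}\le\frac q5.$$

Here the last series is less than $2.5$, and $\delta^{1/4}<0.01$. Hence $Q$ is jammed in one network with probability at most $2^q\exp(2q/5)R^{1/4}\le3^qR^{1/4}$.

*All networks.* By independence, $Q$ is jammed in all 16 networks with probability at most $3^{16q}R^4$. The number of demands with the same type counts as $Q$ is at most $\prod_\tau\binom{N}{N\rho_\tau}\le3^q/R$. Together they contribute at most $3^{17q}R^3\le R^2$, since $R\le\delta^q$.

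There are $(r+1)B$ types. Summing $R^2$ over all nonzero vectors of type counts gives at most

$$\Big(1+\sum_{1\le k\le\delta N}(k/N)^{2k}\Big)^{(r+1)B}-1\le\Big(1+\frac2{N^2}\Big)^{(r+1)B}-1\le\frac{4(r+1)B}{N^2}.$$

The first inequality uses $(k/N)^{2k}\le k^2\delta^{2k-2}/N^2$, and the second uses $N\ge B^2$. □

### 4.5 Paying for the average comparison

Let $H$ be a bipartite multigraph with at most $\nu\ge1$ vertices on each side. Each vertex $v$ has a string $\sigma(v)$ of $t2^r$ Boolean variables. An edge $e=(u,v)$, with $u$ on the left, is *true* if $\sigma(u)<\sigma(v)$. The *level* $j(e)$ of a true edge is the least $j\ge0$ with $\sigma_j(u)\ne\sigma_j(v)$.

**Theorem 2** *Let $M\ge|E(H)|$. A randomized algorithm, running in time polynomial in the size bound, outputs a formulation of size $O(t(M+\nu B^4))$ with a variable $z_e$ for each edge and the following properties.*

*(a) In every feasible solution, $z_e=1$ implies that $e$ is true.*

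*(b) With probability at least $1-\nu^{-2}$, the following holds simultaneously for all values of the strings and all sets $Z$ of true edges with*

$$\sum_{e\in Z}B_{j(e)}^{16}\le M.\tag{3}$$

*The strings extend to a feasible solution in which $z_e=1$ for all $e\in Z$.*

**Proof** Put $D=B^2$, $N_0=\nu+1+\lceil M/(\delta D)^2\rceil$ and $N=DN_0$. Then $NB^2=O(M+\nu B^4)$.

*Two colorings.* Divide the edges into $D$ groups, indexed by $\mathbb Z_D$, each with at most $M/D+1$ edges. Give each group its own copies of the vertices, and split these copies so that all degrees are at most $D$. A group needs at most $\nu+1+M/D^2\le N_0$ copies on each side. Copies share the string of their original. Add isolated vertices with zero strings so that each group has exactly $N_0$ vertices on each side.

By König's edge-coloring theorem, the resulting graph has a proper edge coloring $\chi$ with colors in $\mathbb Z_D$. Let $\chi'(e)$ be $\chi(e)$ plus the index of the group of $e$. This coloring is also proper. A class of $\chi$ and a class of $\chi'$ share at most $N_0$ edges, because the two colors determine the group.

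*Networks.* Do the following for each of the two colorings. Complete each color class to a perfect matching of the $N+N$ vertices with dummy edges. Rename the $D$ colors as pairs $(a,d)$, where $a$ is an address and $1\le d\le B$.

For every address $a$, choose independent uniformly random bijections $\pi_a$ and $\pi'_a$ from the left and the right vertices to the positions. Build one network for each $d$. In it, an edge $(u,v)$ of color $(a,d)$ becomes a wire of address $a$, with positions $\pi_a(u),\pi'_a(v)$ and strings $\sigma(u),\sigma(v)$. The same bijections are used for all $d$. Repeat this construction 16 times independently.

Each edge $e$ of $H$ now has 32 wires. We impose (N1)–(N5) on all networks, and we require that $z_e=1$ only if one of these 32 wires is certified. Property (a) follows from Lemma 2.

*Size.* The $32B$ networks cost $O(tNB^2)$ clauses by Lemma 2. We must also supply the prefixes to the cells. Fix a coloring, a repetition, a side, a position, and the digits above $i$. This specifies $B$ $i$-cells, one for each $d$. Since the bijections do not depend on $d$, all these cells select from the same list of $B_i$ prefixes.

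Serve them in batches of $B_i$ by Lemma 1(ii). This costs $O(t2^i(i+1)^4)$ gates per cell. There are $O(NB^2/B_i)$ $i$-cells in total, so the sum over $i$ is again $O(tNB^2)$.

*Random placement.* Fix a coloring and a value of $d$. Let $\phi_a$ be the perfect matching of color $(a,d)$, regarded as a bijection from left to right. The wiring of a network is given by the permutations $\pi'_a\phi_a\pi_a^{-1}$. Such a permutation is uniform for every fixed $\pi_a$, so it is independent of $\pi_a$. Hence, conditioned on the wiring of the 16 networks, the edges are placed exactly as in Lemma 4.

The conclusion of that lemma therefore holds for both colorings and all $d$, except with probability at most $8(r+1)B^2/N^2\le\nu^{-2}$. Assume that it holds.

*Splitting $Z$.* Let $Z$ satisfy (3). Put $\omega_e=B_{j(e)}^8$ and

$$\theta_k=\frac1{\delta N}\sum_{e\in Z,\ \chi(e)=k}\omega_e^2.$$

Let $Z_1=\{e\in Z:\omega_e\ge\theta_{\chi(e)}\}$ and $Z_2=Z\setminus Z_1$. For $e\in Z_1$ we have $\omega_e\le\omega_e^2/\theta_{\chi(e)}$. So the edges of $Z_1$ in any class of $\chi$ have total weight at most $\delta N$. The edges of $Z_2$ in any class of $\chi'$ have total weight at most

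$$N_0\sum_k\theta_k\le\frac{N_0M}{\delta N}=\frac M{\delta D}\le\delta N.$$

Thus, for every $d$, the set $Z_1$ gives a light demand for $\chi$, and $Z_2$ gives a light demand for $\chi'$. Lemmas 4 and 3(i) yield a solution that certifies a wire of every edge in $Z$. This proves (b). □

### 4.6 SP(G)

It remains to arrange that (3) holds for every labeling. From now on, given $t$, let $r$ be the least positive integer with $t2^r\ge\lceil\log2n\rceil$. Then

$$B=n^{o(1)}\qquad\text{and}\qquad B^4=O(n^{1/t}),\tag{4}$$

uniformly in $t$. The first bound holds because $r=O(\log\log n)$. For the second, either $r=1$ or $2^r<6(\log n)/t$, and $4r(r+1)\le2^r/6+O(1)$. We also use the absolute constant

$$C_0=1+\sum_{j\ge1}B_j^{16}\,2^{-2^{j-1}}<\infty.$$

A graph with vertex set $S$ is *$(t,A,K)$-spread* if, for every linear ordering of $S$ and every $\mu>0$, at most $A\mu^{1/t}+K$ edges join vertices whose places differ by less than $\mu|S|$.

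**Lemma 5** *Suppose that we are given a partition of $F$ into graphs $(S_h,F_h)$ with $S_h\subseteq V$, where the $h$-th graph is $(t,A_h,K_h)$-spread. Put $n'=n+\sum_h|S_h|$. In randomized polynomial time we can construct a sound comparison formulation of size*

$$O\Big(t\Big(m+\sum_hA_h+B^{16}\sum_hK_h+B^4n'\Big)+n'\log^3n\Big)$$

*that is complete with probability at least $1-n^{-2}$.*

**Proof** Consider one piece, with vertex set $S$ and parameters $A,K$. For $v\in S$, let $\mathrm{lo}(v)$ and $\mathrm{hi}(v)$ count the vertices of $S$ with label smaller than $\ell(v)$ and at most $\ell(v)$, respectively. Put $\mathrm{mid}(v)=\mathrm{lo}(v)+\mathrm{hi}(v)$. By Lemma 1(i), these numbers cost $O(|S|\log^3n)$ gates. We have

$$\ell(u)<\ell(v)\iff\mathrm{mid}(u)<\mathrm{mid}(v),\qquad\ell(u)\le\ell(v)\iff\mathrm{lo}(u)<\mathrm{hi}(v).\tag{5}$$

Let $g(u,v)$ count the vertices of $S$ whose labels lie in the closed interval between $\ell(u)$ and $\ell(v)$. Whenever one of the two right-hand inequalities in (5) holds, its two sides differ by at least $g(u,v)$.

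Write each of these numbers with $b=\lceil\log2|S|\rceil$ bits, most significant first, and append zeros up to length $t2^r$. The graph $H$ has, for each piece and each of its vertices, left vertices holding mid and lo, and right vertices holding mid and hi.

For each ordered pair $(u,v)$ that forms an edge of the piece, add two edges to $H$. One tests $\mathrm{mid}(u)<\mathrm{mid}(v)$, and the other tests $\mathrm{lo}(v)<\mathrm{hi}(u)$. By (5), exactly one of them is true. We require $z=1$ on the first if $y_{u,v}=1$, and on the second if $y_{u,v}=0$. Apply Theorem 2 once, to all pieces together, with $\nu=2n'$. Soundness follows from (a).

For completeness, fix a labeling and let $Z$ consist of all true edges of $H$. Suppose that a true test for $\{u,v\}$ has level $j\ge1$. Its two numbers agree in their first $t2^{j-1}$ bits, and $2^b<4|S|$. Therefore

$$g(u,v)<4|S|\cdot2^{-t2^{j-1}}.$$

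If $S$ is sorted by label, the places of $u$ and $v$ differ by less than $g(u,v)$. So at most $4A\,2^{-2^{j-1}}+K$ edges of the piece have a true test of level $j$. Each edge has two true tests. The left side of (3) is thus at most

$$M=4m+8C_0\sum_hA_h+4B^{16}\sum_hK_h.$$

Also $|E(H)|=4m\le M$. Theorem 2 with this $M$ gives the claim. □

**Lemma 6** *For every positive integer $t$, the edges of any graph $(V,F)$ can be partitioned into graphs $(S_h,F_h)$ that are $(t,4|F_h|,0)$-spread, with $\sum_h|S_h|=O(n^{1+1/t}\log n)$.*

**Proof** Suppose that $m'>0$ edges remain, and let $m(S)$ count those inside $S$. Choose a nonempty $S\subseteq V$ that maximizes $m(S)/|S|^{1+1/t}$. Remove these $m(S)$ edges as a piece, and repeat.

Comparing $S$ with $V$ gives

$$\frac{m(S)}{|S|}\ge\frac{m(S)}{|S|^{1+1/t}}\ge\frac{m'}{n^{1+1/t}}.$$

Hence $|S|\le n^{1+1/t}m(S)/m'$. The sum of $m(S)/m'$ over all steps is at most $1+\frac12+\dots+\frac1m=O(\log n)$.

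By maximality, every $U\subseteq S$ satisfies $m(U)\le m(S)(|U|/|S|)^{1+1/t}$. Fix an ordering of $S$ and put $k=\lfloor\mu|S|\rfloor$. If $k=0$, there is no edge to count. Otherwise, partition $S$ into intervals in two ways: by cutting after the even multiples of $k$, and by cutting after the odd multiples.

Two vertices whose places differ by at most $k$ share an interval in at least one of the partitions. All intervals have size at most $2\mu|S|$, so each partition keeps at most $m(S)(2\mu)^{1/t}$ edges inside its intervals. The total is at most $4m(S)\mu^{1/t}$. □

Let SP(G) be the formulation obtained from Lemmas 6 and 5, together with (1). We can now prove the main theorem.

**Theorem 3** *For every graph $(V,F)$ with $n$ vertices and $m$ edges, and every $0<\varepsilon\le1$, there are a sound and complete comparison formulation and an exact CPP formulation of size*

$$O\big(m/\varepsilon+n^{1+\varepsilon}\log^4n\big).$$

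*The implied constant is absolute. Both can be constructed in randomized time $2^nn^{O(1)}$, with success probability at least $1-n^{-2}$.*

**Proof** If $\varepsilon<1/\log n$, one comparator per edge gives size $O(m\log n)=O(m/\varepsilon)$. Otherwise take $t=\lceil2/\varepsilon\rceil=O(\log n)$. Lemma 6 gives $\sum_hA_h=4m$, $K_h=0$ and $n'=O(n^{1+\varepsilon/2}\log n)$. By (4), $B^4=O(n^{\varepsilon/2})$. Substituting in Lemma 5 gives the bound.

The success probability is positive, so the formulations exist. The only step that is not polynomial is the choice of $S$ in Lemma 6, which can be made by enumeration. □

**Corollary 1** *Fix $\alpha>0$. For every graph with $m\ge n^{1+\alpha}$ edges and $n$ sufficiently large, the minimum size of an exact CPP formulation is $\Theta(m)$, with constants depending only on $\alpha$. Moreover, every graph with $m\ge n\log^8n$ and $m>n$ has an exact formulation of size $O(m\log n/\log(m/n))$.*

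**Proof** For the first claim, take $\varepsilon=\alpha/2$ and use the lower bound in Section 2. For the second, choose $\varepsilon$ with $n^\varepsilon=\sqrt{m/n}$. □

### 4.7 Polynomial-time constructions and SP\*(G)

Lemma 6 is not needed when the whole graph is already spread. This is the case when edges are chosen independently.

**Theorem 4** *Suppose that each pair belongs to $F$ independently with a known probability $p$. The nonzero weights are arbitrary. With probability at least $1-2/n$, over both the graph and its own random choices, a polynomial-time algorithm outputs an exact formulation of size $O(pn^2)+n^{1+o(1)}$.*

**Proof** Fix an ordering and an integer $1\le k\le n$. At most $kn$ pairs have places that differ by at most $k$. A binomial variable $X$ satisfies $\Pr[X\ge\xi]\le2^{-\xi}$ for $\xi\ge6\,\mathbb E[X]$ [16, Theorem 4.4]. So the probability that at least $6pkn+2n\log n$ of these pairs are edges is at most $n^{-2n}$.

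By a union bound over the orderings and $k$, the graph is $(1,6pn^2,2n\log n)$-spread with probability at least $1-1/n$. In that case also $m\le6pn^2+2n\log n$. Apply Lemma 5 with a single piece, and use (4) and (1). □

For arbitrary instances we can use the signs, in the spirit of [12, 15]. A negative edge has to be checked in one direction only. Define SP\*(G) by the following constraints on one common labeling.

- For each positive edge $e=\{u,v\}$, $x_e=1$ if and only if $\ell(u)=\ell(v)$. We impose this by Lemma 5 and (1), with a single piece and $t=\lceil\log(n^2/m_+)\rceil$.
- For each negative edge $e=\{u,v\}$, $x_e\vee z_{(u,v)}\vee z_{(v,u)}$. The variables $z$ come from Theorem 2 with $t=1$, $\nu=n$ and $M=2C_0m_-$. Here $H$ has a copy of $V$ on each side and both orientations of every negative edge, and the strings are the labels followed by zeros.

If $m_+=0$, the first group is omitted, as is the term containing $m_+$ below.

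**Theorem 5** *SP\*(G) can be constructed in randomized polynomial time and has size*

$$O\big(m_-+m_+\log(n^2/m_+)\big)+n^{1+o(1)}.$$

*With probability at least $1-2n^{-2}$, its optimal value equals that of the CPP, and the label classes of any optimal solution form an optimal partition.*

**Proof** In any ordering, the number of positive edges whose places differ by less than $\mu n$ is at most

$$\min(m_+,\mu n^2)\le m_+^{1-1/t}(\mu n^2)^{1/t}\le2m_+\mu^{1/t}.$$

So the positive graph is $(t,2m_+,0)$-spread. The size bound follows from Lemma 5, Theorem 2 and (4).

In a feasible solution, every negative edge inside a label class has $x_e=1$, and every positive edge has its correct value. So the objective value is at most the weight of the partition into label classes.

Conversely, fix a partition and give its clusters distinct labels uniformly at random. Two different clusters agree in their first $k$ bits with probability at most $2^{-k}$. Let $Z$ contain the true orientation of each negative edge between different clusters. The expectation of the left side of (3) is at most $C_0m_-$, so some choice of labels satisfies (3).

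Assume that both random constructions succeed. Then this labeling extends to a feasible solution whose objective value is the weight of the partition. The two directions together prove the claim. □

## 5 Other problems

The comparison formulations apply directly to the other problems mentioned in Section 1. An exact CPP formulation already expresses the consistency of a set of equations. For digraphs without loops, we use one variable $x_{u,v}$ for each arc.

**Corollary 2** *For every digraph with $n$ vertices and $m$ arcs, and every $0<\varepsilon\le1$, there is a formulation of size $O(m/\varepsilon+n^{1+\varepsilon}\log^4n)$ whose projection onto $x$ is the set of acyclic arc sets. One of size $O(n^2)$ can be constructed in deterministic polynomial time.*

**Proof** An arc set is acyclic if and only if some labeling increases along all its arcs. Add the clauses $x_{u,v}\to y_{u,v}$ to the comparison formulation of Theorem 3 or Theorem 1. □

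For Hamiltonian cycles, the most compact encodings in [24] use $\Theta(m\log n)$ clauses. Krapivin et al. [13] obtain fewer clauses by using long clauses and a different representation of the cycle. The next bound keeps the arc variables and the width three, and it needs no decomposition.

**Corollary 3** *For every digraph with $n$ vertices and $m$ arcs, a formulation of size $O(m)+n^{1+o(1)}$ can be constructed in randomized polynomial time such that, with probability at least $1-n^{-2}$, its projection onto $x$ is the set of Hamiltonian cycles.*

**Proof** Require exactly one selected arc entering and one leaving each vertex, using $O(m+n)$ clauses [20]. Apply Theorem 2 to the arcs, with $t=1$, $\nu=n$, $M=m+nB^{16}$, and the padded labels as strings. Add $x_{u,v}\to z_{(u,v)}$ for all arcs with $v\ne1$.

By (a), every selected cycle passes through vertex 1, so there is only one. Conversely, label the vertices in their order along a Hamiltonian cycle, starting at vertex 1. Only $n-1$ arcs need to be certified, so (3) holds. The size bound follows from (4). □

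## 6 Conclusions

On every graph with at least $n^{1+\alpha}$ edges, for fixed $\alpha>0$, transitivity can be expressed by a constant number of three-variable constraints per edge, and this is best possible up to the constant. The proof combines a decomposition that makes the average comparison short with a fixed network that lets long comparisons borrow capacity from other edges.

Three questions remain open. We do not know whether the formulation of Theorem 3 can be found in polynomial time for every graph. We do not know whether graphs of bounded degree admit formulations of size $o(n\log n)$. Finally, our formulations are designed for size alone, and it remains to be seen whether the simplest of them, DP(G), is useful to a solver.
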